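\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cell}{\mathcal{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Toep}{Toep}
\DeclareMathOperator{\adj}{adj}

\title{Counting Magnitudes in Phaseless Super-resolution:\\
Sharp Bounds for Recursive Recovery\\ and Smaller Designs for Generic Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cho, Thrampoulidis, Xu and Hassibi super-resolve off-grid impulses from $3n-2$ masked Fourier magnitudes. These magnitudes determine the $n$ lowest Fourier coefficients one after another, provided that none of them is zero. We ask how far this count can be lowered. For measurements that determine the coefficients recursively, in any fixed basis, we find the exact minimum. It is $3n-2$ if every vector without zero entries must be recovered, and $\lceil(5n-3)/2\rceil$ if almost every vector must be. Without the recursion assumption, the first task still needs at least $(5n-3)/2$ magnitudes. These bounds concern recovery of the coefficients without using sparsity. We also construct three-tap masks giving at most $18n/7+2$ magnitudes whose lifted equations have, for almost every signal, only one positive semidefinite solution. For those signals the semidefinite program of Cho \textit{et al.}, unchanged, performs as if the phases had been measured.
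\end{abstract}

\section{Introduction}

An optical detector records intensities, and the lens in front of it passes only low frequencies. Locating point sources from such data requires both phase retrieval and super-resolution. Masks can supply the missing phases, but they multiply the number of samples. It is therefore natural to ask how many magnitudes must be recorded for each Fourier coefficient.

When phases are available, well-separated impulses are recovered from their low frequencies by total variation minimization \cite{CF}, or equivalently by \textit{Atomic Norm Minimization (ANM)} \cite{TBSR}. For masked magnitudes, Jaganathan \textit{et al.} \cite{JSFEH} used Semidefinite Programming (SDP) to recover impulses on a grid. Cho \textit{et al.} \cite{CTXH} removed the grid. Their main guarantee uses $3n-2$ magnitudes for $n$ nonzero Fourier coefficients. It rests on an induction showing that the lifted equations have only one positive semidefinite (PSD) solution.

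Similar counts recur in phase retrieval. Recursive reconstruction uses $3n$ magnitudes in \cite{CESV}, $3n-2$ in \cite{FSC}, and $4n-4$ in \cite{PYB}. Finkelstein \cite{F} proved that $3n-2$ magnitudes are necessary to determine \emph{every} vector in $\C^n$. His bound does not cover these schemes, since each has an exceptional set. If a null set may be excluded, $2n$ magnitudes suffice \cite{F}, with a decoder that searches over signs, and Xu \cite{Xu} recently proved that $2n$ is the minimum. Almost-everywhere uniqueness among PSD matrices is possible with $2n$ measurements if they may have higher rank \cite{BDK}, but such measurements are not magnitudes. For magnitudes, we know of no published design with this property that uses fewer than $3n-2$.

In this paper, we prove lower bounds and give constructions.
\begin{itemize}
\item Among \emph{recursive} designs (Definition \ref{def}), the count $3n-2$ of \cite{CTXH} is optimal under its hypothesis that no coefficient vanishes. If only almost every vector must be recovered, the minimum among recursive designs is exactly $\lceil(5n-3)/2\rceil$ (Theorem \ref{thm:rec}).
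\item Any design, recursive or not, that determines all vectors without zero entries has at least $(5n-3)/2$ magnitudes (Theorem \ref{thm:any}).
\item For almost every vector, $18n/7+2$ magnitudes suffice to make the PSD solution unique, and $8n/3$ suffice with three consecutive taps per mask (Theorem \ref{thm:sdp}). No objective function is involved, so this applies to the SDP of \cite{CTXH}. With two consecutive taps, $3n-2$ are necessary (Proposition \ref{prop:two}).
\end{itemize}
The lower bounds concern recovery of the coefficient vector, which in \cite{CTXH} takes place before sparsity is used. They do not restrict schemes that use sparsity to find the phases. We do not know whether the recursion assumption can be dropped from the bound $3n-2$. We also leave open the best rate for almost-everywhere PSD uniqueness; among recursive designs it lies between $5/2$ and $18/7\approx2.571$. All measurements are noiseless.

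\textbf{Notations:} Indices start at $0$. A bar denotes complex conjugation, and the superscript $H$ denotes conjugate transpose. The superscript $o$ marks the true signal. ``Almost every'' refers to Lebesgue measure. The dimension of a space of Hermitian forms is taken over $\R$.

\section{Problem Formulation and Background}

Consider $x^o(t)=\sum_{j=1}^k c_j\delta(t-t_j)$ on the circle $[0,1)$, with minimum separation $\Delta_t$. Its low-frequency vector $X^o\in\C^n$ has entries
\[
X^o_f=\sum_{j=1}^k c_je^{-i2\pi ft_j},\qquad 0\le f\le n-1 .
\]
Applying a mask $D(t)=\sum_m d_me^{-i2\pi mt}$ and reading frequency $f$ gives $|\sum_m d_mX^o_{f+m}|$. The nonzero $d_m$ are the \emph{taps} of the mask. The magnitude of any linear functional of $X^o$ can be obtained in this way.

A \emph{design} is a list of linear functionals $y_r(X)=a_r^HX$, $1\le r\le q$, on $\C^n$. Its data are $b_r=|y_r(X^o)|$. The program of \cite{CTXH} is
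\begin{equation}\label{eq:sdp}
\begin{aligned}
&\underset{Q\succeq0,\;u}{\text{minimize}} && \tfrac1n\Tr(\Toep(u))\\
&\text{subject to} && \Toep(u)\succeq Q,\qquad a_r^HQa_r=b_r^2\quad(1\le r\le q),
\end{aligned}
\end{equation}
where $\Toep(u)$ is the Hermitian Toeplitz matrix with first column $u$. If $Q$ is forced to equal $X^o{X^o}^H$, then (\ref{eq:sdp}) computes the squared atomic norm of $X^o$ \cite[Theorem 4.1]{CTXH}.

Let $L$ be the real span of the Hermitian forms $|y_r|^2$. The data reveal the value at $X^o$ of every form in $L$. We say that a space of forms \emph{determines} a vector $X$ if every vector on which these forms take the same values is $e^{i\theta}X$ for some real $\theta$.

\begin{definition}\label{def}
A design is \emph{PSD-unique at $X$} if $XX^H$ is the only $Q\succeq0$ with $a_r^HQa_r=|y_r(X)|^2$ for all $r$.

Given a basis $z_0,\dots,z_{n-1}$ of the linear functionals on $\C^n$, let $L_s$ consist of the forms in $L$ that depend only on $z_0,\dots,z_s$. The design \emph{recovers $X$ recursively} in this basis if, for every $s$, the space $L_s$ determines $(z_0(X),\dots,z_s(X))\in\C^{s+1}$.
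\end{definition}

The definition puts no restriction on the number or position of the taps. A measurement used at step $s$ may involve later coordinates, as long as they cancel in a linear combination of squared magnitudes.

The design of \cite[Theorem 4.3]{CTXH} consists of the $3n-2$ magnitudes
\begin{equation}\label{eq:old}
|X_j|\quad(0\le j\le n-1),\qquad |X_j+X_{j+1}|,\ \ |X_j-iX_{j+1}|\quad(0\le j\le n-2).
\end{equation}
At every $X$ without zero entries, it is PSD-unique and recovers $X$ recursively in the basis $z_s=X_s$.

\section{Phaseless Super-resolution with Three-Tap Masks}

Our designs are assembled from small groups of measurements, which we call \emph{cells}. For distinct indices $j,g,l$ and $p\in\{3,5\}$, define
\begin{align*}
\cell_p(j,g,l)&:\quad \big|X_j+\omega X_g+\tfrac12\omega^2X_l\big|\quad\text{for all $\omega$ with }\omega^p=1,\\
\cell_3(j,g)&:\quad |X_j+\omega X_g|\quad\text{for all $\omega$ with }\omega^3=1 .
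\end{align*}
The subscript is the number of measurements in the cell.

\medskip\noindent
\textbf{Design A} ($n\ge3$, $T=\lfloor n/3\rfloor$). Measure $|X_0|$ and $|X_{3T-1}|$. Add $\cell_5(h,h+1,h+2)$ for $h=0,3,\dots,3T-3$. Add $\cell_3(j,j+1)$ for each of the $n-1-2T$ consecutive pairs that lie in none of these cells. Every mask has at most three consecutive taps, and
\[
q=3n-1-\lfloor n/3\rfloor<8n/3 .
\]

\noindent
\textbf{Design B} ($n\ge8$, $T=\lfloor(n-1)/7\rfloor$). Measure $|X_0|$ and $|X_{7T}|$. For each $h=0,7,\dots,7T-7$, add the four cells
\begin{equation}\label{eq:B}
\begin{gathered}
\cell_5(0,h+1,h+2),\qquad \cell_5(h+1,h+3,h+4),\\
\cell_3(h,h+5,h+4),\qquad \cell_5(h+5,h+6,h+7).
\end{gathered}
\end{equation}
Add $\cell_3(j,j+1)$ for $7T\le j\le n-2$. Here
\[
q=3n-1-3\lfloor(n-1)/7\rfloor\le 18n/7+2 .
\]

\noindent
\textbf{Design R} ($n\ge2$). Measure $|X_0|$. Add $\cell_5(h,h+1,h+2)$ for every even $h$ with $0\le h\le n-3$, and add $\cell_3(n-2,n-1)$ if $n$ is even. Here $q=\lceil(5n-3)/2\rceil$.

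\medskip
Design R serves only to show that our lower bound is attained. It is a short-time Fourier transform with window length three and hop two. Its decoder reads a new end sample from the longest autocorrelation lag, an idea of Nawab, Quatieri and Lim \cite{NQL}.

All three designs are used under the condition
\begin{equation}\label{eq:G}
X_j\ne0\quad\text{and}\quad |X_l|\ne2|X_j|\qquad\text{for all }j,l .
\end{equation}
It holds for almost every $X\in\C^n$. For any fixed impulse locations, it also holds for almost every amplitude vector $c\in\C^k$. Indeed, it asks that finitely many real polynomials in $c$ be nonzero, and they are all nonzero at $c=(1,0,\dots,0)$.

\begin{proposition}\label{prop:rec}
Each of Designs A, B and R recovers recursively, in a fixed ordering of the coordinates, every $X$ satisfying (\ref{eq:G}).
\end{proposition}

\begin{proof}
For $|\omega|=1$,
\begin{equation}\label{eq:expand}
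\begin{aligned}
\big|X_j+\omega X_g+\tfrac12\omega^2X_l\big|^2&=S+2\re(\omega A+\omega^2B),\\
S&=|X_j|^2+|X_g|^2+\tfrac14|X_l|^2,\\
A&=X_g\bar X_j+\tfrac12X_l\bar X_g,\qquad B=\tfrac12X_l\bar X_j .
\end{aligned}
\end{equation}
Take the discrete Fourier transform in $\omega$. A cell $\cell_5(j,g,l)$ puts $S$ and the real and imaginary parts of $A$ and $B$ in $L$. In the same sense, $\cell_3(j,g,l)$ gives $S$ and $A+\bar B$, while $\cell_3(j,g)$ gives $|X_j|^2+|X_g|^2$ and $X_g\bar X_j$.

Start from $|X_0|$ and process the cells in increasing order of their largest index. In $\cell_5(j,g,l)$, the entry $X_j$ is already known, so $B$ gives $X_l$. Then $A$ gives $X_g$, because the real-linear map $w\mapsto w\bar X_j+\frac12X_l\bar w$ is injective by (\ref{eq:G}). In $\cell_3(j,g,l)$, both $X_j$ and $X_l$ are already known, and $A+\bar B$ gives $X_g$ for the same reason. In $\cell_3(j,g)$, the product $X_g\bar X_j$ gives $X_g$. No step uses a form that involves a later coordinate.
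\end{proof}

\section{Performance Analysis}

We begin with three lower bounds. We then show that Designs A and B are PSD-unique, and deduce the guarantee for (\ref{eq:sdp}).

\begin{theorem}\label{thm:rec}
Fix a design of $q$ magnitudes on $\C^n$, $n\ge2$, and any basis $z_0,\dots,z_{n-1}$.
\begin{itemize}
\item[(a)] If the recursively recovered vectors form a set of positive measure, then $q\ge\lceil(5n-3)/2\rceil$.
\item[(b)] If there is a nonzero polynomial $P\in\C[X_0,\dots,X_{n-1}]$ such that every $X$ with $P(X)\neq0$ is recovered recursively, then $q\ge3n-2$.
\end{itemize}
Design R attains (a) and recovers almost every vector. The design (\ref{eq:old}) attains (b) with $P=X_0X_1\cdots X_{n-1}$.
\end{theorem}

The proof is in Appendix \ref{app:rec}. Each step of a recursion needs two real equations, and any further equation at that step is surplus. After a reduction, we show that there is at least one surplus equation for every five measurements in case (a), and for every three in case (b).

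By part (b), a recursive design with fewer than $3n-2$ magnitudes must fail on a set that lies in no complex algebraic hypersurface. This explains why (\ref{eq:G}) contains a condition on moduli. The next bound does not assume recursion.

\begin{theorem}\label{thm:any}
If $q$ magnitudes determine every $X\in\C^n$ without zero entries, then $q\ge(5n-3)/2$.
\end{theorem}

\begin{proof}
Call a vector \emph{full} if it has no zero entry. Among the intersections of kernels of the $y_r$, including $\C^n$ itself, choose a minimal one $W$ that contains a full vector $X$. Let $d=\dim_\C W$. At least $n-d$ of the functionals $y_r$ vanish on $W$.

We first follow Finkelstein \cite{F}. Consider the real-linear map
\[
J:\C^n\to\R^q,\qquad (JV)_r=\re\big(\overline{y_r(X)}\,y_r(V)\big).
\]
If $JV=0$, then $X+\varepsilon V$ and $X-\varepsilon V$ have the same data. They are full for small real $\varepsilon\ne0$, so they differ by a global phase. This gives $XV^H+VX^H=0$, and hence $V\in i\R X$. Thus $\ker J=i\R X$, and $J$ has rank $2n-1$. At least $2n-1$ functionals are therefore nonzero at $X$, so
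\begin{equation}\label{eq:fink}
q\ge(n-d)+(2n-1).
\end{equation}

It remains to bound $d$. Suppose that $y_r$ does not vanish on $W$. By minimality, $W\cap\ker y_r$ contains no full vector. It is covered by the coordinate hyperplanes, so it lies in one of them, say $\{V_j=0\}$. That coordinate does not vanish on $W$, so $y_r$ is a multiple of it on $W$. Consequently, on $W$, each component of $J$ is a real multiple of one of the $n$ functionals $V\mapsto\re(\bar X_jV_j)$. The restriction of $J$ to $W$ has rank $2d-1$, so $2d-1\le n$. Substituting in (\ref{eq:fink}) completes the proof.
\end{proof}

For masks of the kind used in (\ref{eq:old}), excluding a larger null set does not lower the count needed for PSD uniqueness.

\begin{proposition}\label{prop:two}
Let $n\ge2$, and suppose that each measurement involves at most two consecutive entries of $X$. If the design is PSD-unique at almost every $X$, then $q\ge3n-2$.
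\end{proposition}

\begin{proof}
For each $j\le n-2$, there must be two non-proportional measurements that involve both $X_j$ and $X_{j+1}$. Otherwise, rotating $(X_{j+1},\dots,X_{n-1})$ by a common phase affects the data only through one number $\re(\gamma X_j\bar X_{j+1})$. For almost every $X$, a nontrivial rotation preserves that number.

Suppose that $q<3n-2$. The tridiagonal Hermitian matrices have dimension $3n-2$, so there is such a matrix $E\ne0$ with $a_r^HEa_r=0$ for all $r$. Its principal block $E^{(j)}$ on $\{j,j+1\}$ has two independent isotropic vectors, and is therefore zero or indefinite. With $\xi=(X_j,X_{j+1})^T$,
\[
\det(\xi\xi^H+\varepsilon E^{(j)})=\varepsilon\,\xi^H\adj(E^{(j)})\,\xi+O(\varepsilon^2).
\]
If $E^{(j)}$ is indefinite, the coefficient of $\varepsilon$ is positive when $X_{j+1}/X_j$ lies in a certain nonempty open set. These ratios can be chosen independently. Hence, for a nonempty open set of $X$ and small $\varepsilon>0$, every consecutive $2\times2$ principal block of $XX^H+\varepsilon E$ is PSD. A partial matrix specified on its three central diagonals with this property has a PSD completion \cite{GJSW}. That completion has the same data as $XX^H$ but differs from it, a contradiction.
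\end{proof}

A third tap removes this obstruction.

\begin{theorem}\label{thm:sdp}
Designs A and B are PSD-unique at every $X$ satisfying (\ref{eq:G}).
\end{theorem}

\begin{proof}
Let $Q\succeq0$ have the same data as $XX^H$, and put $\delta_j=Q_{j,j}-|X_j|^2$. Unlike (\ref{eq:old}), our designs do not measure most of the diagonal. We recover it by following the signs of the $\delta_j$, much as one follows cables and struts in a tensegrity \cite{Con}. Lemma \ref{lem:Q} gives two rules.
\begin{itemize}
\item[(i)] A cell $\cell_p(j,g,l)$ forces $\delta_j+\delta_g+\delta_l/4=0$. A cell $\cell_3(j,g)$ forces $\delta_j+\delta_g=0$.
\item[(ii)] In a cell $\cell_5(j,g,l)$, if $\delta_j\le0$ then $\delta_l\ge0$. If moreover $\delta_l=0$, then $\delta_j=0$.
\end{itemize}

In Design A we have $\delta_0=0$. If $\delta_h\le0$ at the start of a cell $\cell_5(h,h+1,h+2)$, then $\delta_{h+2}\ge0$. The next such cell then starts with $\delta_{h+3}=-\delta_{h+2}\le0$. These signs therefore hold along the whole chain. At its end, $\delta_{3T-1}=0$ is measured. Going backwards, (ii) and (i) give $\delta_h=\delta_{h+2}=0$ in every five-measurement cell. Rule (i) makes all remaining $\delta_j$ zero.

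In Design B, suppose that $\delta_h\ge0$, which is true for $h=0$. Since $\delta_0=0$, the four cells in (\ref{eq:B}) give, in order,
\[
\delta_{h+1}=-\tfrac14\delta_{h+2}\le0,\qquad
\delta_{h+4}\ge0,\qquad
\delta_{h+5}=-\delta_h-\tfrac14\delta_{h+4}\le0,\qquad
\delta_{h+7}\ge0 .
\]
By induction, these relations hold for all $h=0,7,\dots,7T-7$. Now suppose that $\delta_{h+7}=0$. Rule (ii) gives $\delta_{h+5}=0$. The two nonnegative numbers $\delta_h$ and $\delta_{h+4}$ must then vanish, and (ii) gives $\delta_{h+1}=0$. Rule (i) gives $\delta_{h+2}=\delta_{h+3}=\delta_{h+6}=0$. Since $\delta_{7T}=0$ is measured, backward induction gives $\delta_j=0$ for $j\le7T$. Rule (i) covers $j>7T$.

In both designs, the diagonal of $Q$ is thus correct. We can write
\[
Q_{j,l}=X_j\bar X_l\,e_l^He_j
\]
with unit vectors $e_0,\dots,e_{n-1}$. Process the cells in the order used in Proposition \ref{prop:rec}. When $\cell_3(h,h+5,h+4)$ is reached, $e_h$ and $e_{h+4}$ are already known to equal $e_0$. Lemma \ref{lem:Q}(iii) therefore applies to every cell and gives $e_j=e_0$ for all $j$. Hence $Q=XX^H$.
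\end{proof}

\begin{corollary}
Use Design A or B, and suppose that $X^o$ satisfies (\ref{eq:G}). Then every feasible point of (\ref{eq:sdp}) has $Q=X^o{X^o}^H$, so (\ref{eq:sdp}) reduces to ANM for $X^o$. If also $n\ge257$ and $\Delta_t\ge2/\lfloor(n-1)/2\rfloor$, then $x^o(t)$ is recovered up to a global phase.
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{thm:sdp} and \cite[Theorem 4.1]{CTXH}. For the second, let $f_c=\lfloor(n-1)/2\rfloor\ge128$. By \cite[Theorem 1.2]{CF}, a sum of impulses with separation at least $2/f_c$ is the unique measure of least total variation having its Fourier coefficients at $|f|\le f_c$. Modulation shifts this band to $0\le f\le2f_c\le n-1$. Thus $x^o$ gives the unique optimal atomic decomposition of $X^o$.
\end{proof}

Design B makes $X_0$ interfere with distant frequencies. To keep the masks narrow, one can lay copies of length $7K+1$ end to end, sharing their end points. Theorem \ref{thm:sdp} applies to each copy, and the shared vectors $e_j$ join the copies. The taps are then at most $7K$ apart, and the rate is $18/7+1/(7K)$ magnitudes per frequency.

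Theorem \ref{thm:sdp} also applies to quantum tomography. In Design B, replace $a_r$ by $G^{-1/2}a_r$, where $G=\sum_ra_ra_r^H$. This gives a rank-one POVM with at most $18n/7+2$ outcomes that identifies almost every pure state among all states. In the language of \cite{BDK}, it is rank-1 strictly complete.

\section{Numerical Examples}

The following examples are exact computations; no simulations were run. Table \ref{tab} compares the counts. The size $n=32$ is the one used in the experiments of \cite{CTXH}.

\begin{table}[h]
\centering
\begin{tabular}{lrrrr}
\hline
$n$ & 6 & 8 & 32 & 512\\
\hline
Design (\ref{eq:old}) of \cite{CTXH} & 16 & 22 & 94 & 1534\\
Design A & 15 & 21 & 85 & 1365\\
Design B & -- & 20 & 83 & 1316\\
Lower bound for recursive designs & 14 & 19 & 79 & 1279\\
\hline
\end{tabular}
\caption{Numbers of magnitude measurements.}\label{tab}
\end{table}

\emph{The condition on moduli cannot be dropped.} In Design A, let $X_0=1$ and $X_2=2$. The only measurements that involve $X_1$ are then $|X_1+2\re\omega|$. They do not distinguish $X_1$ from $\bar X_1$.

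\emph{Recursive recovery does not imply PSD uniqueness.} Take Design R with $n=3$, and let
\[
X=(2,7,6)^T,\qquad Y=(1,5,12)^T,\qquad Z=(6,5,2)^T .
\]
The vector $X$ satisfies (\ref{eq:G}). For these three vectors, the cell measures the moduli of
\[
(2+\omega)(1+3\omega),\qquad(1+2\omega)(1+3\omega),\qquad(2+\omega)(3+\omega),
\]
which agree when $|\omega|=1$. The matrix $Q=\frac{32}{35}YY^H+\frac3{35}ZZ^H$ also has $Q_{0,0}=4=|X_0|^2$. It is therefore a second PSD solution. The sign chains in Designs A and B exclude mixtures of this kind.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:rec}}\label{app:rec}

Attainment follows from Proposition \ref{prop:rec} and the discussion of (\ref{eq:old}). We prove the lower bounds. Note that hypothesis (b) implies hypothesis (a).

For $s\ge1$, each $F\in L_s$ can be written uniquely as
\[
F=\alpha_F|z_s|^2+2\re(\bar z_s\,\ell_F)+F',
\]
where $\alpha_F$ is real, and the linear functional $\ell_F$ and the form $F'$ depend only on $z_0,\dots,z_{s-1}$. Define the real vector space
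\[
R_s=\{\ell_F:\ F\in L_s,\ \alpha_F=0\}.
\]
Put $\epsilon_s=1$ if some $F\in L_s$ has $\alpha_F\ne0$, and $\epsilon_s=0$ otherwise. The map $F\mapsto(\alpha_F,\ell_F)$ has kernel $L_{s-1}$, so
\begin{equation}\label{eq:inc}
\dim L_s-\dim L_{s-1}=\dim_\R R_s+\epsilon_s .
\end{equation}
Call step $s$ \emph{regular at $X$} if $\{\ell(X):\ell\in R_s\}=\C$. This is an open condition on $z_0(X),\dots,z_{s-1}(X)$.

\begin{lemma}\label{lem:steps}
\leavevmode
\begin{itemize}
\item[(i)] If $L_0\ne0$ and every step is regular at $X$, then $X$ is recovered recursively.
\item[(ii)] Under hypothesis (a), $\dim L_0=1$ and all steps are regular on a dense open set. In particular, $\dim_\R R_s\ge2$.
\item[(iii)] Under hypothesis (b), every $R_s$ contains a complex line.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The space $L_0$ determines $z_0(X)$. Suppose that $Y$ agrees with $X$ on $L_s$. By induction, after a global rotation, $Y$ has the same coordinates $z_0,\dots,z_{s-1}$ as $X$. Then $\re\big(\overline{z_s(Y-X)}\,\ell(X)\big)=0$ for all $\ell\in R_s$. Regularity gives $z_s(Y)=z_s(X)$.

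For (ii) and (iii), we use the following observation. \emph{If step $s$ is not regular at $\xi\in\C^s\setminus\{0\}$, then the values $\zeta\in\C$ for which $L_s$ determines $(\xi,\zeta)$ lie on a real affine line.}

To see this, choose $v\in\C$ with $|v|=1$ and $\re(\bar v\,\ell(\xi))=0$ for all $\ell\in R_s$. For real $\tau$, the substitution $\zeta\mapsto\zeta+\tau v$ preserves every form with $\alpha_F=0$. If $\epsilon_s=0$, this already shows that no $\zeta$ is determined. If $\epsilon_s=1$, then $L_s$ is spanned by these forms and one form $F$ with $\alpha_F=1$. That form is preserved by the choice
\[
\tau=-2\re\big(\bar v\,(\zeta+\ell_F(\xi))\big),
\]
which is nonzero off a real affine line. Since $\xi\ne0$, the vector $(\xi,\zeta+\tau v)$ with $\tau\neq0$ is not a global rotation of $(\xi,\zeta)$. This proves the observation.

(ii) The zero space determines nothing, so $L_0=\R|z_0|^2$. If some step were regular nowhere, the observation and Fubini's theorem would make the recovered set null. So for each $s$ there are $\ell,\ell'\in R_s$ for which the real polynomial $\im(\bar\ell\,\ell')$ is not identically zero. Step $s$ is regular wherever this polynomial is nonzero.

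(iii) Suppose that $R_s\cap iR_s=\{0\}$. A real basis of $R_s$ is then linearly independent over $\C$. Extend it to a complex basis of the functionals on $\C^s$, and let $\Xi\subset\C^s$ be the set where all these basis functionals are real. Step $s$ is regular at no point of $\Xi$.

In suitable complex linear coordinates, $\Xi\times\C^{n-s}$ is $\R^s\times\C^{n-s}$. Hence $P$ is nonzero on a nonempty relatively open subset of it. By the observation, this subset contains a vector that is not recovered recursively. This contradicts (b).
\end{proof}

Let $\beta=5/2$ in case (a) and $\beta=3$ in case (b). We prove by induction on $n\ge1$ that
\begin{equation}\label{eq:goal}
\dim L\ge1+\beta(n-1).
\end{equation}
This suffices, since $q\ge\dim L$ and $q$ is an integer. For $n=1$, it says only that $L_0\ne0$. For the inductive step, discard measurements until the forms $|y_r|^2$ are linearly independent. This does not change $L$, and now $q=\dim L$.

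\medskip\noindent
\emph{Step 1: reduction to designs with no crowded subspace.}
Suppose that $m$ of the functionals $y_r$ span a complex space $U$ of dimension $\rho+1$, where
\[
\rho\ge1\qquad\text{and}\qquad m\ge1+\beta\rho .
\]
Let $U^\perp\subset\C^n$ be their common kernel. By Lemma \ref{lem:steps}(ii), we can choose $X^\star\notin U^\perp$ at which all steps are regular. In case (b), we also require $P(X^\star)\ne0$. Put
\[
W=\C X^\star+U^\perp,\qquad \dim_\C W=n-\rho .
\]

Restrict the design to $W$. As the basis on $W$, take those $z_s|_W$ that are not in the span of their predecessors. On $W$, a form in $L_s$ depends only on the retained functionals of index at most $s$. Hence any vector of $W$ recovered recursively by the original design is also recovered recursively by the restricted one.

In case (a), these vectors include a neighborhood of $X^\star$ in $W$, by Lemma \ref{lem:steps}(i). In case (b), they include all vectors at which the nonzero polynomial $P|_W$ does not vanish. The induction hypothesis thus applies on $W$.

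The $m$ chosen functionals are all multiples of one functional on $W$. The restricted forms therefore span a space of dimension at most $q-m+1$, and so
\[
q-m+1\ge1+\beta(n-\rho-1).
\]
Together with $m\ge1+\beta\rho$, this gives (\ref{eq:goal}). We may thus assume from now on that
\begin{equation}\label{eq:sparse}
m<1+\beta\rho\quad\text{whenever $m$ of the $y_r$ span a space of dimension }\rho+1\ge2 .
\end{equation}

\noindent
\emph{Step 2: charging measurements to surplus equations.}
For $s\ge1$, define the surplus
\[
w_s=\dim_\R R_s+\epsilon_s-2 .
\]
It is nonnegative by Lemma \ref{lem:steps}(ii). Summing (\ref{eq:inc}) gives
\begin{equation}\label{eq:surplus}
\sum_{s=1}^{n-1}w_s=(q-1)-2(n-1).
\end{equation}
Let $m_s$ count the functionals $y_r$ whose last nonzero coefficient in the basis $z_0,\dots,z_{n-1}$ is that of $z_s$. Put $\gamma=5$ in case (a) and $\gamma=3$ in case (b). We claim that
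\begin{equation}\label{eq:charge}
m_s\le\gamma w_s\qquad(1\le s\le n-1).
\end{equation}

This is clear if $m_s=0$. Otherwise, after scaling, the functionals in question are $z_s+\ell_1,\dots,z_s+\ell_{m_s}$, where each $\ell_j$ depends only on earlier coordinates. Their squared moduli lie in $L_s$. Hence $\epsilon_s=1$ and
\[
w_s=\dim_\R R_s-1\ge1 .
\]
Subtracting two of these squared moduli shows that $\ell_j-\ell_1\in R_s$.

Let $\rho$ be the complex dimension of the span of the differences $\ell_j-\ell_1$. The $m_s$ functionals span a space of dimension $\rho+1$. If $\rho=0$, then $m_s=1$ by the independence of the forms, and (\ref{eq:charge}) holds. If $\rho\ge1$, we apply (\ref{eq:sparse}).
\begin{itemize}
\item In case (a), $\rho\le\dim_\R R_s=w_s+1\le2w_s$. Hence $m_s<1+5w_s$.
\item In case (b), $R_s$ contains a complex line by Lemma \ref{lem:steps}(iii). Its complex span therefore has complex dimension at most $\dim_\R R_s-1=w_s$. Hence $\rho\le w_s$ and $m_s<1+3w_s$.
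\end{itemize}
Since $m_s$ and $w_s$ are integers, (\ref{eq:charge}) follows.

\medskip\noindent
\emph{Step 3: summation.}
Independence of the forms gives $m_0\le1$. By (\ref{eq:surplus}) and (\ref{eq:charge}),
\[
q-1\le\sum_{s=1}^{n-1}m_s\le\gamma\big[(q-1)-2(n-1)\big].
\]
Therefore $q-1\ge\frac{2\gamma}{\gamma-1}(n-1)=\beta(n-1)$, which is (\ref{eq:goal}). \qed

\subsection{Lemma for a single cell}

\begin{lemma}\label{lem:Q}
Let $X$ satisfy (\ref{eq:G}), and let $Q\succeq0$ have the same data as $XX^H$ on one cell. Put $\delta_a=Q_{a,a}-|X_a|^2$, and write $Q_{a,b}=X_a\bar X_b\,e_b^He_a$ for some vectors $e_a$.
\begin{itemize}
\item[(i)] For $\cell_p(j,g,l)$, we have $\delta_j+\delta_g+\delta_l/4=0$. For $\cell_3(j,g)$, we have $\delta_j+\delta_g=0$.
\item[(ii)] For $\cell_5(j,g,l)$, if $\delta_j\le0$ then $\delta_l\ge0$. If moreover $\delta_l=0$, then $\delta_j=0$.
\item[(iii)] Suppose that $\delta_a=0$ at every index of the cell. For $\cell_3(j,g,l)$, suppose also that $e_j=e_l$. Then the vectors $e_a$ at all indices of the cell are equal.
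\end{itemize}
\end{lemma}

\begin{proof}
Let $E=Q-XX^H$, and set
\[
S_E=\delta_j+\delta_g+\tfrac14\delta_l,\qquad A_E=E_{g,j}+\tfrac12E_{l,g},\qquad B_E=\tfrac12E_{l,j}.
\]
As in (\ref{eq:expand}), a three-tap cell imposes $S_E+2\re(\omega A_E+\omega^2B_E)=0$ for all $\omega^p=1$. For $p=5$, this gives $S_E=A_E=B_E=0$. For $p=3$, it gives $S_E=0$ and $A_E+\bar B_E=0$. The two-tap cell gives $\delta_j+\delta_g=0$ and $E_{g,j}=0$. This proves (i).

For (ii), $E_{l,j}=0$ and $Q\succeq0$ give
\[
(|X_j|^2+\delta_j)(|X_l|^2+\delta_l)\ge|Q_{l,j}|^2=|X_j|^2|X_l|^2>0 .
\]
Both factors on the left are nonnegative, and both claims follow.

For (iii), the vectors $e_a$ of the cell have unit length, so $E_{a,b}=0$ is equivalent to $e_a=e_b$. This settles the two-tap cell. In a three-tap cell we have $E_{l,j}=0$ and $e_l=e_j$, from the data if $p=5$ and by assumption if $p=3$. In either case $A_E=0$. With $\eta=e_j^He_g-1$, this equation reads
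\[
X_g\bar X_j\,\eta+\tfrac12X_l\bar X_g\,\bar\eta=0 .
\]
Taking moduli gives $2|X_j||\eta|=|X_l||\eta|$. By (\ref{eq:G}), $\eta=0$, and so $e_g=e_j$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{CF} E.~J. Cand\`es and C.~Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \textit{Comm. Pure Appl. Math.}, vol.~67, 2014.

\bibitem{TBSR} G.~Tang, B.~N. Bhaskar, P.~Shah, and B.~Recht, ``Compressed sensing off the grid,'' \textit{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{JSFEH} K.~Jaganathan, J.~Saunderson, M.~Fazel, Y.~C. Eldar, and B.~Hassibi, ``Phaseless super-resolution using masks,'' in \textit{Proc. IEEE ICASSP}, 2016.

\bibitem{CTXH} M.~Cho, C.~Thrampoulidis, W.~Xu, and B.~Hassibi, ``Phaseless super-resolution in the continuous domain,'' arXiv:1609.08522, 2016.

\bibitem{CESV} E.~J. Cand\`es, Y.~C. Eldar, T.~Strohmer, and V.~Voroninski, ``Phase retrieval via matrix completion,'' \textit{SIAM J. Imaging Sci.}, vol.~6, 2013.

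\bibitem{FSC} S.~T. Flammia, A.~Silberfarb, and C.~M. Caves, ``Minimal informationally complete measurements for pure states,'' \textit{Found. Phys.}, vol.~35, 2005.

\bibitem{PYB} V.~Pohl, F.~Yang, and H.~Boche, ``Phase retrieval from low-rate samples,'' arXiv:1311.7045, 2013.

\bibitem{F} J.~Finkelstein, ``Pure-state informationally complete and `really' complete measurements,'' \textit{Phys. Rev. A}, vol.~70, 052107, 2004.

\bibitem{Xu} Z.~Xu, ``The minimum number of measurements for almost-everywhere complex phase retrieval,'' arXiv:2608.15003, 2026.

\bibitem{BDK} C.~H. Baldwin, I.~H. Deutsch, and A.~Kalev, ``Strictly-complete measurements for bounded-rank quantum-state tomography,'' arXiv:1605.02109, 2016.

\bibitem{NQL} S.~H. Nawab, T.~F. Quatieri, and J.~S. Lim, ``Signal reconstruction from short-time Fourier transform magnitude,'' \textit{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~31, 1983.

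\bibitem{GJSW} R.~Grone, C.~R. Johnson, E.~M. S\'a, and H.~Wolkowicz, ``Positive definite completions of partial Hermitian matrices,'' \textit{Linear Algebra Appl.}, vol.~58, 1984.

\bibitem{Con} R.~Connelly, ``Rigidity and energy,'' \textit{Invent. Math.}, vol.~66, 1982.
\end{thebibliography}

\end{document}
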